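# Solving Monotone Karush–Kuhn–Tucker Systems with Õ(√m + ε^{−2/5}) Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** QP-free Newton methods for Karush–Kuhn–Tucker (KKT) systems solve linear equations in place of constrained subproblems. We bound the total number of linear systems that such a method needs. Consider a monotone KKT system with m convex inequality constraints. Suppose that a solution lies within a known distance D of the starting point, and that the Jacobian of the KKT mapping is ρ-Lipschitz within distance 6D of that point. Our method finds a point with residual at most ε and complementarity gap at most εD by solving Õ(√m + (ρD²/ε)^{2/5}) linear systems in exact arithmetic. Thus the cost of the constraints and the cost of the nonlinearity add, whereas in the earlier bounds known to us they multiply. The multipliers of the inequalities stay positive, and neither nonsingularity nor strict complementarity is assumed. If the linear systems are solved by the conjugate gradient (CG) method, the number of Jacobian-vector products is Õ(√m + (ρD²/ε)^{2/5} + ΛD/ε), where Λ bounds the Jacobian. The results hold for monotone variational inequalities over any set with a ν-self-concordant barrier, with ν in place of m. No deterministic method based on function and Jacobian evaluations can improve the exponent 2/5 uniformly in the dimension.

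**Key words.** variational inequality problem, KKT system, QP-free method, self-concordant barrier, conjugate gradient method, global complexity

**AMS subject classifications.** 65H10, 90C33, 90C51, 90C60

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and continuously differentiable, let $h:\mathbb R^n\to\mathbb R^p$ be affine, and let $g:\mathbb R^n\to\mathbb R^m$ have concave, twice continuously differentiable components. We study the KKT system in $w=(x,y,z)$,

$$
L(x,y,z)=0,\qquad h(x)=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0, \tag{1}
$$

where $L(x,y,z):=F(x)+\nabla h(x)y-\nabla g(x)z$. It contains the optimality conditions of smooth convex programs and of monotone variational inequality problems (VIPs).

The Fischer–Burmeister function $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$ turns (1) into the equation

$$
\Phi(w):=\big(L(w),\ h(x),\ \varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big)=0 .
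$$

Facchinei et al. [6] minimize $\|\Phi\|^2$ subject to $z\ge0$ and solve a quadratic program (QP) at each iteration. Kanzow and Qi [7] replace the QP by one linear system. Qi, Qi, and Sun [17], whose paper is our starting point, replace it by a truncated CG iteration, which needs only matrix-vector products. These methods are fast near a strongly regular solution. Their global theory shows that accumulation points are stationary, and it gives no bound on the work. This leaves open how many linear systems and how many CG steps it takes to solve (1), and how much is lost by giving up the QP.

Two extreme cases are well studied. If the data are affine, interior-point methods need $O(\sqrt m\log(1/\varepsilon))$ linear systems [8]; see [18] for the status of the factor $\sqrt m$. This bound extends to nonlinear mappings that are compatible with the barrier or satisfy a scaled Lipschitz condition [15, 16], but ordinary smoothness implies neither property.

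If instead the Jacobian is Lipschitz and an affine VIP can be solved at unit cost, the Newton proximal extragradient method of Monteiro and Svaiter [11] needs $\tilde O(\varepsilon^{-2/3})$ iterations in the ergodic sense; see also [9]. The matching lower bound in [9] concerns a restricted class of methods, and Chen et al. [3] obtained the exponent $4/7$ for minimax problems.

When both difficulties are present, the bounds known to us are products. Solving each affine VIP by an interior-point method multiplies the iteration count by $\sqrt m$. The methods of Monteiro, Sicre, and Svaiter [10] and of Sicre and Svaiter [19], which are the closest to ours, solve only linear systems. Their bounds also contain a power of $m$, or of the barrier parameter, multiplied by a power of $1/\varepsilon$.

In this paper we replace the product by a sum. Assume that a solution exists within a known distance $D$ of the starting point, and that the Jacobian of the KKT mapping is $\rho$-Lipschitz and bounded by $\Lambda$ within distance $6D$. We find a point with residual at most $\varepsilon$ and complementarity gap at most $\varepsilon D$ using

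$$
\tilde O\Big(\sqrt m+(\rho D^2/\varepsilon)^{2/5}\Big)\quad\text{linear systems}
$$

and, in the same run,

$$
\tilde O\Big(\sqrt m+(\rho D^2/\varepsilon)^{2/5}+\Lambda D/\varepsilon\Big)\quad\text{CG steps}.
$$

Here $\tilde O$ hides logarithmic factors, which are given in Theorem 6.1. The guarantee is for the last iterate. The term $\sqrt m$ is the interior-point bound for affine data. The second term is necessary even without constraints (section 8). The term $\Lambda D/\varepsilon$ is the number of products needed for affine monotone equations in high dimension [12, 20]. In particular, once $\rho D^2/\varepsilon\ge m^{5/4}$, the method needs no more linear systems, up to logarithms, than the best deterministic method needs Jacobian evaluations in the worst case.

The method takes proximal steps while a barrier term and a Tikhonov term are slowly removed. One inequality, Proposition 3.2, bounds the sum over all steps of two quantities: the squared length of the step in the barrier norm, and its squared deviation from the extrapolated previous step. Newton's method, started from a suitably projected extrapolation, converges quickly whenever both are small. So the constraints and the nonlinearity are charged to the same budget.

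Several ingredients come from earlier work. Proximal steps were coupled with a varying barrier or regularization in [4]. The dissipation of proximal velocities is classical [2]. Anchoring at the initial point gives optimal first-order rates in [5, 20], and bisection on the proximal parameter is used in [11]. We understand that recent preprints on high-order methods for monotone VIPs, in which constrained subproblems have unit cost, improve the exponent $2/3$ by anchoring and give a lower bound with exponent $2/5$. We therefore claim no priority for that exponent by itself. Our contribution is to attain it with linear systems alone, at an additive cost $\sqrt m$, together with the CG bound.

Section 2 collects background. Section 3 introduces the subproblem and proves the key inequality, and section 4 treats the Newton–CG method for it. The algorithm is stated in section 5 and its complexity is proved in section 6. Section 7 gives a bound polylogarithmic in the accuracy under an error bound. Section 8 contains the lower bound, and section 9 concludes.

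## 2. Mathematical background

### 2.1. Notation and assumptions

Unmarked norms are Euclidean or spectral. Constants in $O(\cdot)$ are absolute.

Let $K$ be a closed convex set with nonempty interior, and let $B$ be a $\nu$-self-concordant barrier for $K$, with $\nu\ge1$. The Hessian of $B$ may be singular. We consider the VIP

$$
w^*\in K,\qquad G(w^*)^T(w-w^*)\ge0\quad\forall\,w\in K. \tag{2}
$$

**Assumption 2.1.**

(a) $G$ is continuously differentiable and monotone on $K$.

(b) We are given $w^0\in\operatorname{int}K$ and $D>0$ such that $\|\nabla B(w^0)\|\le2\nu/D$ and some solution $w^*$ of (2) satisfies $\|w^*-w^0\|\le D$.

(c) On $\Omega:=\{w\in K:\|w-w^0\|\le6D\}$, the Jacobian $G'$ is $\rho$-Lipschitz and $\|G'\|\le\Lambda$.

We call $w\in\operatorname{int}K$ an *$\varepsilon$-solution* if there is a vector $s$ with

$$
\|G(w)-s\|\le\varepsilon,\qquad s^T(w-w')\le\varepsilon D\quad\forall\,w'\in K. \tag{3}
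$$

### 2.2. The KKT system as a VIP

System (1) is (2) with

$$
G(w):=(L(w),\,-h(x),\,g(x)),\qquad K:=\mathbb R^n\times\mathbb R^p\times\mathbb R^m_+,\qquad B(w):=-\sum_{i=1}^m\log z_i ,
$$

and $\nu=m\ge1$. The off-diagonal blocks of $G'$ form a skew-symmetric matrix. Its only nonzero diagonal block is $F'(x)-\sum_iz_i\nabla^2g_i(x)$, which is positive semidefinite when $z\ge0$. Hence $G$ is monotone on $K$. It need not be monotone outside $K$, so we keep the multipliers nonnegative, as in [6, 7, 17].

Suppose that $\bar w\in K$ is within $D/2$ of a solution, and let $e$ be the vector of ones. Then Assumption 2.1(b) holds for

$$
w^0:=\bar w+\Big(0,\,0,\,\frac{D}{2\sqrt m}\,e\Big). \tag{4}
$$

Assumption 2.1(c) holds for some $\rho$ and $\Lambda$ whenever $F'$ and the Hessians $\nabla^2g_i$ are locally Lipschitz.

### 2.3. Properties of the barrier

For $a>0$ put

$$
R(w):=\frac a2\|w-w^0\|^2+B(w),\qquad \|d\|_w:=\big(d^T\nabla^2R(w)d\big)^{1/2},
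$$

and let $\|\cdot\|_w^*$ be the dual norm. Thus $\|d\|_w\ge\sqrt a\|d\|$ and $\|r\|_w^*\le\|r\|/\sqrt a$. The function $R$ is self-concordant, and we use the following standard facts.

**Proposition 2.2** (see [14, sections 4.1–4.2] and [15]). *Let $w\in\operatorname{int}K$ and $t:=\|d\|_w$.*

(i) *If $t<1$, then $w+d\in\operatorname{int}K$,*
$$
(1-t)^2\nabla^2R(w)\preceq\nabla^2R(w+d)\preceq(1-t)^{-2}\nabla^2R(w),
$$
*and $\|\nabla R(w+d)-\nabla R(w)-\nabla^2R(w)d\|_w^*\le t^2/(1-t)$.*

(ii) *If $w+d\in\operatorname{int}K$, then $(\nabla R(w+d)-\nabla R(w))^Td\ge t^2/(1+t)$.*

(iii) *$\|\nabla B(w)\|_w^*\le\sqrt\nu$, and $\nabla B(w)^T(w'-w)\le\nu$ for all $w'\in K$.*

## 3. Subproblem

Assumption 2.1 is in force in sections 3–6. Given $\varepsilon>0$, define

$$
T:=\max\Big\{8,\ \sqrt{2\nu},\ 9\,(\rho D^2/\varepsilon)^{2/5}\Big\},\qquad a:=\frac{T^2}{D^2},\qquad \kappa:=\frac{aT}{8},\qquad \tau_*:=\frac{8aD}{\varepsilon}. \tag{5}
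$$

Let $\omega=2^{-b}$ be the largest power of two not exceeding $10^{-6}/T$. Then $b=O(\log T)$.

The algorithm maintains a point $w$, a velocity $v$, and a parameter $\tau>0$. We call $(w,v,\tau)$ *admissible* if $w\in\operatorname{int}K$ and

$$
r:=\tau G(w)+\nabla R(w)+\kappa v\quad\text{satisfies}\quad\|r\|_w^*\le\omega,\qquad\text{and}\qquad a\|v\|^2\le256. \tag{6}
$$

The last inequality is equivalent to $\kappa\|v\|\le2aD$ and to $\kappa\|v\|^2\le32T$.

**Lemma 3.1.** *If $(w,v,\tau)$ is admissible, then*

$$
\|w-w^*\|\le4D,\qquad\|w-w^0\|\le5D,\qquad\|\nabla R(w)+\kappa v\|_w^*\le8T. \tag{7}
$$

*If also $\tau\ge\tau_*$, then $w$ is an $\varepsilon$-solution.*

*Proof.* Since $R$ is a strongly convex barrier function, there is a point $\hat w\in\operatorname{int}K$ with $\nabla R(\hat w)=\nabla R(w)-r$. For $t:=\|\hat w-w\|_w$, Proposition 2.2(ii) gives $t^2/(1+t)\le\omega t$, so $t\le2\omega$. In particular, $\|\hat w-w\|\le D/2$ and $\|\hat w-w\|_{\hat w}\le1$. By Proposition 2.2(iii) at $\hat w$,

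$$
\nabla B(\hat w)^T(w'-w)\le\nu+\sqrt\nu\le T^2=aD^2\qquad\forall\,w'\in K. \tag{8}
$$

The definition of $\hat w$ says that

$$
\tau G(w)+\nabla B(\hat w)=-a(\hat w-w^0)-\kappa v. \tag{9}
$$

Monotonicity and (2) give $G(w)^T(w-w^*)\ge0$. Multiplying (9) by $w-w^*$ and using (8), we obtain

$$
\big(a(\hat w-w^0)+\kappa v\big)^T(w-w^*)\le aD^2 .
$$

The first factor differs from $a(w-w^*)$ by a vector of norm at most $a(D/2+D+2D)$. Hence $\xi:=\|w-w^*\|$ satisfies $\xi^2-\frac72D\xi\le D^2$, which implies $\xi\le4D$. The second bound in (7) follows, and so does

$$
\|\nabla R(w)+\kappa v\|_w^*\le5\sqrt aD+\sqrt\nu+2\sqrt aD\le8T.
$$

Finally, put $s:=-\nabla B(\hat w)/\tau$. By (9), $\|G(w)-s\|\le8aD/\tau$. By (8), $s^T(w-w')\le aD^2/\tau$ for all $w'\in K$. For $\tau\ge\tau_*$ these imply (3). ∎

Fix an admissible triple $(w,v,\tau)$ and a steplength $\alpha\in[\omega,1]$, and put $\tau_\alpha:=(1+\alpha/T)\tau$. The subproblem is the smooth equation

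$$
\Theta_\alpha(d):=\tau_\alpha G(w+d)+\nabla R(w+d)+\frac\kappa\alpha\,d=0. \tag{10}
$$

We measure its residual by means of the matrix

$$
S_\alpha:=\nabla^2R(w)+\frac\kappa\alpha I,\qquad\|d\|_\alpha:=(d^TS_\alpha d)^{1/2},\qquad\|r\|_\alpha^*:=(r^TS_\alpha^{-1}r)^{1/2}.
$$

For system (1), $S_\alpha$ is diagonal. Since $1+\kappa/(a\alpha)\le1+T/(8\omega)\le1/(4\omega^2)$,

$$
\nabla^2R(w)\preceq S_\alpha\preceq\frac1{4\omega^2}\nabla^2R(w). \tag{11}
$$

We call $d$ an *$\alpha$-step* if $\|d\|_w\le1/8$ and $\|\Theta_\alpha(d)\|_\alpha^*\le\omega^2$. The difficulty of a step is measured by

$$
\sigma_\alpha(d):=\Big(\|d\|_w^2+\frac\kappa\alpha\|d-\alpha v\|^2\Big)^{1/2}. \tag{12}
$$

The large weight $\kappa/\alpha$ applies only to the deviation of $d$ from the extrapolation $\alpha v$. The next result is the basis of the whole analysis.

**Proposition 3.2.** *Let $d$ be an $\alpha$-step and put $v^+:=d/\alpha$. Then $(w+d,v^+,\tau_\alpha)$ is admissible, and*

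$$
\kappa\|v^+\|^2+\frac{\sigma_\alpha(d)^2}{\alpha}\le\kappa\|v\|^2+130\,\alpha. \tag{13}
$$

*Proof.* The residual of the new triple is $r^+=\Theta_\alpha(d)$. By (11), $\|r^+\|_w^*\le\omega/2$. Proposition 2.2(i) then gives $\|r^+\|_{w+d}^*\le\omega$.

With $\theta:=\alpha/T$, the definitions of $r$ and $r^+$ give

$$
\begin{aligned}
&\tau_\alpha\big(G(w+d)-G(w)\big)+\big(\nabla R(w+d)-\nabla R(w)\big)+\kappa(v^+-v)\\
&\qquad=r^+-(1+\theta)r+\theta\big(\nabla R(w)+\kappa v\big).
\end{aligned}
$$

By (7), the right-hand side has $\|\cdot\|_w^*$-norm at most $2\omega+8\alpha\le10\alpha$.

Take the inner product with $v^+=d/\alpha$ and write $\xi:=\|v^+\|_w$. The first term on the left contributes a nonnegative amount, by monotonicity. The second contributes at least $\frac89\alpha\xi^2$, by Proposition 2.2(ii). Therefore

$$
\frac89\alpha\xi^2+\frac\kappa2\Big(\|v^+\|^2-\|v\|^2+\|v^+-v\|^2\Big)\le10\alpha\xi\le\frac7{18}\alpha\xi^2+65\alpha .
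$$

Since $\sigma_\alpha(d)^2/\alpha=\alpha\xi^2+\kappa\|v^+-v\|^2$, this is (13).

Finally, $\xi^2\ge a\|v^+\|^2$, so (13) and (6) yield

$$
(\kappa+\alpha a)\|v^+\|^2\le256\,\kappa/a+130\alpha\le256(\kappa+\alpha a)/a.
$$

Thus $a\|v^+\|^2\le256$. ∎

## 4. Newton–CG method

Throughout this section $(w,v,\tau)$ is admissible, $\tau<\tau_*$, and $\alpha\in[\omega,1]$. Let $J:=1+\lceil\log_2b\rceil$, so that $J=O(\log\log T)$.

**Algorithm 4.1** (trial with steplength $\alpha$).

- **(S.0)** Set $d^0:=\kappa S_\alpha^{-1}v$ and $j:=0$.
- **(S.1)** If $\|d^j\|_w>1/8$, report failure. Otherwise, if $\|\Theta_\alpha(d^j)\|_\alpha^*\le\omega^2$, return $d^j$. Otherwise, if $j=J$, report failure.
- **(S.2)** With $H:=\Theta_\alpha'(d^j)$, find $u^j$ such that $\|\Theta_\alpha(d^j)+Hu^j\|_\alpha^*\le\omega^2/2$.
- **(S.3)** Set $d^{j+1}:=d^j+u^j$ and $j:=j+1$, and go to (S.1).

*Remarks.* Any returned vector is an $\alpha$-step. The initial vector $d^0$ minimizes the quadratic function $\sigma_\alpha^2$, so

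$$
\|d-d^0\|_\alpha\le\sigma_\alpha(d)\qquad\text{for all }d. \tag{14}
$$

We use $d^0$ because the plain extrapolation $w+\alpha v$ may lie outside $K$.

Step (S.2) is one linear system. It may be solved directly, or by the CG method applied to $H^TS_\alpha^{-1}Hu=-H^TS_\alpha^{-1}\Theta_\alpha(d^j)$ with preconditioner $S_\alpha$ and initial vector zero. As in [17], the normal matrix is never formed. A CG step takes one product with $G'$, one with its transpose, and a fixed number of products with $\nabla^2R$ and solves with $S_\alpha$.

Let $U:=\{d:\|d\|_w\le1/8\}$. By Lemma 3.1 and Proposition 2.2(i), $w+U\subset\Omega\cap\operatorname{int}K$.

**Lemma 4.2.** *For all $d,d'\in U$ and all $u$,*

$$
u^T\Theta_\alpha'(d)u\ge\tfrac34\|u\|_\alpha^2, \tag{15}
$$

$$
\|\Theta_\alpha(d')-\Theta_\alpha(d)-\Theta_\alpha'(d)(d'-d)\|_\alpha^*\le3\|d'-d\|_\alpha^2. \tag{16}
$$

*Proof.* The matrix $G'(w+d)$ is positive semidefinite, and $\nabla^2R(w+d)\succeq(7/8)^2\nabla^2R(w)$. This proves (15).

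Let $u:=d'-d$. Then $\|u\|_{w+d}\le\frac87\|u\|_w\le\frac27$. Apply Proposition 2.2(i) at $w+d$ and convert to the norm at $w$. The linearization error of $\nabla R$ has $\|\cdot\|_w^*$-norm, and hence $\|\cdot\|_\alpha^*$-norm, at most

$$
(8/7)^3(7/5)\|u\|_w^2\le\tfrac52\|u\|_\alpha^2 .
$$

The linearization error of $\tau_\alpha G$ has $\|\cdot\|_\alpha^*$-norm at most

$$
\frac{\tau_\alpha\rho\|u\|^2}{2\sqrt\kappa}\le\frac{\tau_\alpha\rho}{2\kappa^{3/2}}\|u\|_\alpha^2 .
$$

We have $\tau_\alpha\le9aD/\varepsilon$, and (5) gives $T^{5/2}\ge243\rho D^2/\varepsilon$. Hence

$$
\frac{\tau_\alpha\rho}{\kappa^{3/2}}\le\frac{9\cdot8^{3/2}\rho D^2}{\varepsilon\,T^{5/2}}\le1 ,
$$

and (16) follows. ∎

The last inequality is the only place where the third term in the definition of $T$ is used.

**Proposition 4.3.** *If $\Theta_\alpha$ has a zero $d^*$ with $\sigma_\alpha(d^*)\le1/16$, then Algorithm 4.1 does not fail.*

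*Proof.* Put $\delta_j:=\|d^j-d^*\|_\alpha$. By (12) and (14), $\|d^*\|_w\le1/16$ and $\delta_0\le1/16$, so $d^*,d^0\in U$. If $d^j\in U$, then (15), (16), and (S.2) give

$$
\delta_{j+1}\le\tfrac43\big(3\delta_j^2+\omega^2/2\big)=4\delta_j^2+\tfrac23\omega^2 .
$$

Let $q_j:=4^{-1-2^j}$, so that $q_0=1/16$ and $q_{j+1}=4q_j^2$. By induction, $\delta_j\le q_j+2\omega^2$. For $j\ge1$ this is less than $1/16$, so all iterates remain in $U$.

Suppose that the algorithm reaches $j=J$. Since $q_{J-1}\le4^{-b}=\omega^2$, we have $\|u^{J-1}\|_\alpha\le\delta_{J-1}+\delta_J\le6\omega^2$. By (16) and (S.2),

$$
\|\Theta_\alpha(d^J)\|_\alpha^*\le\omega^2/2+108\omega^4\le\omega^2 .
$$

So $d^J$ is returned. ∎

**Proposition 4.4.** *Whether or not the trial fails, each execution of* (S.2) *takes*

$$
O\Big(\Big(1+\frac{\Lambda D}{\varepsilon T}\Big)\log\Big(T+\frac{\Lambda D}{\varepsilon}\Big)\Big)
$$

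*CG steps.*

*Proof.* For $d\in U$, the singular values of $S_\alpha^{-1/2}\Theta_\alpha'(d)S_\alpha^{-1/2}$ are at least $3/4$, by (15). They are at most

$$
(8/7)^2+\tau_\alpha\Lambda/\kappa\le\chi:=2+72\Lambda D/(\varepsilon T).
$$

Next,

$$
\Theta_\alpha(0)=(1+\alpha/T)\,r-(\alpha/T)\big(\nabla R(w)+\kappa v\big)-\kappa v
$$

has $\|\cdot\|_\alpha^*$-norm $O(T)$, by (6) and (7). By (11), $\|d\|_\alpha=O(T)$ on $U$. Hence $\|\Theta_\alpha(d)\|_\alpha^*=O(T\chi)$ on $U$.

For a square matrix with condition number at most $c$, performing $k$ CG steps on the normal equations multiplies the residual norm by at most $2((c-1)/(c+1))^k$; see [1, Chap. 7]. Here $c=4\chi/3$, and the tolerance $\omega^2/2$ is of order $T^{-2}$. So $O(\chi\log(T\chi))$ steps suffice. ∎

## 5. Algorithm

We accept a step if it has full length, or if it uses a fixed amount of the budget in (13).

**Algorithm 5.1.**

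- **(S.0)** Set
$$
\tau_0:=\frac{aD}{\max\{\varepsilon,\|G(w^0)\|\}},\qquad v^0:=-\frac{\tau_0G(w^0)+\nabla B(w^0)}{\kappa},\qquad k:=0.
$$
- **(S.1)** If $\tau_k\ge\tau_*$, stop and output $w^k$. Otherwise set $\alpha_-:=0$, $\alpha_+:=1$, and $\alpha:=1$.
- **(S.2)** Run Algorithm 4.1 for the triple $(w^k,v^k,\tau_k)$ with steplength $\alpha$.
- **(S.3)** If it returns $d$, and either $\alpha=1$ or $\sigma_\alpha(d)>1/32$, go to (S.5).
- **(S.4)** If it failed, set $\alpha_+:=\alpha$; otherwise set $\alpha_-:=\alpha$. Set $\alpha:=(\alpha_-+\alpha_+)/2$ and go to (S.2).
- **(S.5)** Set $\alpha_k:=\alpha$, $w^{k+1}:=w^k+d$, $v^{k+1}:=d/\alpha$, and $\tau_{k+1}:=(1+\alpha/T)\tau_k$. Increase $k$ by one and go to (S.1).

The following lemma shows that the bisection ends.

**Lemma 5.2.** *Let $(w,v,\tau)$ be admissible with $\tau<\tau_*$. Suppose that either $\alpha=0$, or $\alpha\in[\omega,1-\omega]$ and there is an $\alpha$-step $d$ with $\sigma_\alpha(d)\le1/32$. Then the trial with steplength $\beta:=\alpha+\omega$ does not fail.*

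*Proof.* If $\alpha=0$, put $d:=0$ and $v^+:=v$. Otherwise put $v^+:=d/\alpha$. In both cases $d=\alpha v^+$, and the triple $(w+d,v^+,(1+\alpha/T)\tau)$ is admissible, by hypothesis or by Proposition 3.2. Let $r^+$ be its residual, and put $\theta:=\omega/(T+\alpha)$, so that $1+\beta/T=(1+\theta)(1+\alpha/T)$. Eliminating $G(w+d)$ from (10) gives

$$
\Theta_\beta(d)=(1+\theta)r^+-\theta\big(\nabla R(w+d)+\kappa v^+\big)-\frac{\kappa\omega}{\beta}v^+ .
$$

By (6) and (7), the first two terms together have $\|\cdot\|_{w+d}^*$-norm at most $10\omega$. Since $\|d\|_w\le1/32$, their $\|\cdot\|_\beta^*$-norm is at most $11\omega$. Since $\beta\ge\omega$, the $\|\cdot\|_\beta^*$-norm of the last term is at most

$$
\omega\sqrt{\kappa/\beta}\,\|v^+\|\le\sqrt{\omega\kappa}\,\|v^+\|\le\sqrt{32T\omega}<0.0057. \tag{17}
$$

Thus $\|\Theta_\beta(d)\|_\beta^*\le0.006$.

The ball $\{d+u:\|u\|_\beta\le0.01\}$ lies in $U$. On its boundary, (15) gives

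$$
\Theta_\beta(d+u)^Tu\ge\tfrac34(0.01)^2-0.006\cdot0.01>0 .
$$

By the usual consequence of Brouwer's theorem, $\Theta_\beta$ has a zero $d^*=d+u$ with $\|u\|_\beta\le0.01$.

Write

$$
(d^*,\ d^*-\beta v)=(d,\ d-\alpha v)+(u,\ u)-(0,\ \omega v),
$$

and apply the triangle inequality for the norm $(\|\cdot\|_w^2+\frac\kappa\beta\|\cdot\|^2)^{1/2}$ on pairs. The first pair has norm at most $1/32$, because $\beta>\alpha$. The second has norm $\|u\|_\beta$. The third is bounded as in (17). Hence

$$
\sigma_\beta(d^*)\le1/32+0.01+0.0057<1/16,
$$

and Proposition 4.3 applies. ∎

**Theorem 5.3.** *Algorithm 5.1 is well defined. Every triple $(w^k,v^k,\tau_k)$ is admissible, each iteration makes at most $b+1$ trials, and $G$ and $G'$ are evaluated only in $\Omega\cap\operatorname{int}K$.*

*Proof.* The initial residual is zero, and $\kappa\|v^0\|\le aD+2\nu/D\le2aD$. So the initial triple is admissible.

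Suppose that the $k$th triple is admissible. The first $b+1$ trial steplengths are positive multiples of $\omega$. If none is accepted, then after these trials $\alpha_+-\alpha_-=\omega$ and the trial at $\alpha_+$ has failed. Moreover, either $\alpha_-=0$ or the trial at $\alpha_-$ has returned a step with $\sigma_{\alpha_-}\le1/32$. This contradicts Lemma 5.2. So a step is accepted, and the next triple is admissible by Proposition 3.2.

All evaluations in iteration $k$ take place in $w^k+U$, which proves the last claim. ∎

## 6. Global complexity

We can now prove the main result.

**Theorem 6.1.** *Let Assumption 2.1 hold, let*

$$
T=O\big(\sqrt\nu+(\rho D^2/\varepsilon)^{2/5}\big)
$$

*be given by* (5), *and put $\ell:=\log(2+\|G(w^0)\|/\varepsilon)$. Then Algorithm 5.1 outputs an $\varepsilon$-solution after $O(T\ell)$ iterations. In total it uses*

(a) *$O(T\ell\,\log T\,\log\log T)$ linear systems and evaluations of $G$ and $G'$;*

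(b) *if the linear systems are solved by the CG method,*

$$
O\Big(\Big(T+\frac{\Lambda D}{\varepsilon}\Big)\,\ell\,\log T\,\log\log T\,\log\Big(T+\frac{\Lambda D}{\varepsilon}\Big)\Big)\quad\textit{CG steps}.
$$

*Proof.* Consider the first $N$ iterations, and put $A:=\sum_{k<N}\alpha_k$. We have $\tau_{N-1}<\tau_*$ and $\log(1+\alpha_k/T)\ge\alpha_k/(2T)$. Therefore

$$
A\le1+2T\log(\tau_*/\tau_0)=O(T\ell).
$$

At most $A$ iterations have $\alpha_k=1$. In every other iteration $\sigma_{\alpha_k}(d)^2/\alpha_k>1/1024$. Summing (13) shows that the number of these iterations is at most

$$
1024\big(\kappa\|v^0\|^2+130A\big)\le1024\,(32T+130A).
$$

Hence $N=O(T\ell)$ and the algorithm stops. By Lemma 3.1, its output is an $\varepsilon$-solution.

By Theorem 5.3, an iteration solves at most $(b+1)J$ linear systems and makes at most $(b+1)(J+1)$ evaluations. This gives (a). Multiplying by the bound in Proposition 4.4 gives (b). ∎

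**Corollary 6.2.** *Consider system* (1), *started from* (4), *and let Assumption 2.1*(c) *hold. Theorem 6.1 applies with $\nu=m$, and all iterates have $z>0$. The output $w=(x,y,z)$ satisfies, for some $s\in\mathbb R^m_+$,*

$$
\|(L(w),\ h(x),\ g(x)-s)\|\le\varepsilon,\qquad z^Ts\le\varepsilon D,\qquad\|\Phi(w)\|\le2\varepsilon+\sqrt{\varepsilon D}. \tag{18}
$$

*If $F$ is strongly monotone with modulus $\mu$, then also $\|x-x^*\|^2\le5\varepsilon D/\mu$.*

*Proof.* For this $K$, the second condition in (3) forces the vector appearing there to have the form $(0,0,s)$, with $s\ge0$ and $z^Ts\le\varepsilon D$. This gives the first two bounds. The third follows because $0\le\varphi(s_i,z_i)\le\sqrt{s_iz_i}$ and $\varphi$ is $2$-Lipschitz in its first argument. In the strongly monotone case, (2), (3), and (7) give

$$
\mu\|x-x^*\|^2\le\big(G(w)-G(w^*)\big)^T(w-w^*)\le G(w)^T(w-w^*)\le5\varepsilon D .\qquad∎
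$$

*Remark 6.3.* The algorithm does not use $\Lambda$, and it can do without $\rho$. Start with $T=\max\{8,\sqrt{2\nu}\}$. Whenever an iteration accepts none of its first $b+1$ trials, double $T$ and restart.

Section 3, Proposition 4.4, and the count of accepted steps do not involve $\rho$. So every run obeys the bounds of Theorem 6.1 for its own $T$. No restart occurs once $T$ reaches the value in (5). Hence (a) is unchanged, and (b) gains at most a factor $\log T$.

## 7. Complexity under an error bound

The local analysis in [17] assumes a strongly regular solution. We now show that the weaker error bound property gives a global complexity estimate that is polylogarithmic in the accuracy. Let $W^*$ denote the solution set of (1).

**Theorem 7.1.** *Let $\bar w\in K$ satisfy $\operatorname{dist}(\bar w,W^*)\le D/2$, and put $V:=\{w\in K:\|w-\bar w\|\le13D\}$. Suppose that, on $V$, the Jacobian $G'$ is $\rho$-Lipschitz, $\|G\|\le\Gamma$, and*

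$$
\operatorname{dist}(w,W^*)\le\gamma\|\Phi(w)\|, \tag{19}
$$

*where $D$ and $\gamma\ge1$ are known. Let $0<\delta\le D/2$. Then restarting Algorithm 5.1 produces a point within distance $\delta$ of $W^*$ in*

$$
O\Big(\Big(\sqrt m\,\log\frac D\delta+(\rho\gamma^2D)^{2/5}\Big)\log\Big(2+\frac{\gamma^2\Gamma}{\delta}\Big)\Big)
$$

*iterations. Each iteration solves $O(\log\bar T\log\log\bar T)$ linear systems, where $\bar T:=8+\sqrt m+(\rho\gamma^2D)^{2/5}$.*

*Proof.* Put $\bar w^0:=\bar w$, $D_j:=2^{-j}D$, and $\varepsilon_j:=D_j/(64\gamma^2)$. Let $\bar w^{j+1}$ be the output of Algorithm 5.1 with parameters $D_j$ and $\varepsilon_j$, started from $\bar w^j$ as in (4).

Suppose inductively that $\operatorname{dist}(\bar w^j,W^*)\le D_j/2$. The set $\Omega$ for this run lies within $6.5D_j$ of $\bar w^j$. Since $\sum_j6.5D_j\le13D$, it lies in $V$. By (18) and (19),

$$
\operatorname{dist}(\bar w^{j+1},W^*)\le\frac{D_j}{32\gamma}+\frac{D_j}{8}\le\frac{D_{j+1}}2 .
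$$

So $\lceil\log_2(D/\delta)\rceil$ runs suffice.

In run $j$ we have $T=O(\sqrt m+(\rho\gamma^2D_j)^{2/5})$ and $\ell=O(\log(2+\gamma^2\Gamma/\delta))$. The numbers $D_j^{2/5}$ decrease geometrically, so summing the bounds of Theorem 6.1 proves the claim. ∎

Condition (19) permits nonisolated and degenerate solutions. It also holds for some $\gamma$ whenever (1) has a strongly regular solution. In that case the convex set $W^*$ is a singleton, and (19) holds near it [17, Prop. 2.3]. It extends to the rest of $V$ by compactness.

## 8. Lower bound

For completeness we show that the dependence on $\varepsilon$ in Theorem 6.1(a) is optimal up to logarithms. The proof uses the resisting oracle technique of Nemirovsky and Yudin [13].

**Proposition 8.1.** *Let $\rho,D>0$ and $N\ge1$. Consider a deterministic method on $\mathbb R^{2N}$ that evaluates $G$ and $G'$ at points $w^1,\dots,w^{N-1}$ and outputs $w^N$. There is a monotone mapping $G$ that has a $\rho$-Lipschitz Jacobian and a zero of norm at most $D$, and for which*

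$$
\|G(w^N)\|\ge\frac{\rho D^2}{2N^{5/2}} .
$$

*Proof.* Let $c:=D/N^{3/2}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t/c\}\}$. Then $t-\psi(t)\le c/2$ for all $t$. For orthonormal vectors $e_1,\dots,e_N$, set

$$
G(w):=\rho c\Big(w-Nc\,e_1-\sum_{j=1}^{N-1}\psi(e_j^Tw)\,e_{j+1}\Big).
$$

The sum is a nonexpansive function of $w$, so $G$ is monotone. Since $\psi'$ is $(1/c)$-Lipschitz, $G'$ is $\rho$-Lipschitz. A zero of $G$ is $\sum_j\xi_je_j$, where $\xi_1=Nc$ and $\xi_{j+1}=\psi(\xi_j)\in[0,Nc]$. Its norm is at most $D$.

After $w^j$ has been produced, choose $e_j$ orthogonal to $w^1,\dots,w^j$ and to $e_1,\dots,e_{j-1}$. Because $\psi(0)=\psi'(0)=0$, the values $G(w^j)$ and $G'(w^j)$ depend only on $e_1,\dots,e_j$. So these choices are consistent with all earlier answers.

Put $t_j:=e_j^Tw^N$, so that $t_N=0$. Then

$$
\sum_{j=1}^Ne_j^TG(w^N)=\rho c\Big(\sum_{j=1}^{N-1}\big(t_j-\psi(t_j)\big)-Nc\Big)\le-\frac{\rho c^2N}{2}.
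$$

The Cauchy–Schwarz inequality gives $\|G(w^N)\|\ge\rho c^2\sqrt N/2$, which is the claim. ∎

## 9. Conclusions

For monotone KKT systems with a Lipschitz Jacobian and a known bound on the distance to a solution, replacing QP subproblems by linear systems costs only an additive term $\sqrt m$, up to logarithms. Solving those systems by the CG method adds only the term $\Lambda D/\varepsilon$ that is already needed for affine equations.

Three limitations should be noted. First, the analysis assumes exact arithmetic, its constants are not optimized, and we report no numerical tests. Second, complementarity is measured by the product $z^Ts$, so (18) bounds the Fischer–Burmeister residual only by $2\varepsilon+\sqrt{\varepsilon D}$. Third, we prove no lower bound for the term $\sqrt m$; reducing it would improve the corresponding bound for monotone linear complementarity problems.
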